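# Learning Intersections of $k$ Halfspaces with respect to Log-Concave Distributions in Time $n^{\mathrm{polylog}\,k}/\varepsilon^{1.01}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2009, Klivans, Long and Tang proved that the intersection of two origin-centered halfspaces in $\mathbb R^n$ can be learned in polynomial time under any mean zero log-concave distribution [14]. We show that the intersection of $k$ *arbitrary* halfspaces can be learned to error $\varepsilon$ under an *arbitrary* log-concave distribution in time $n^{\mathrm{polylog}\,k}\varepsilon^{-1-\gamma}$, for every constant $\gamma>0$. In time $n^{\mathrm{polylog}\,k}\varepsilon^{-O(1)}$, the hypothesis can be made an intersection of at most $k$ halfspaces. For fixed $k$, the best earlier bound we know is $(nk/\varepsilon)^{O(k)}$ if all the bounding hyperplanes pass through the mean. Without that assumption it is quasi-polynomial in $1/\varepsilon$, even for $k=2$.

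Our main tool is a procedure that separates two log-concave distributions when one of them is hidden among arbitrary outliers.

## 1 Introduction

A *halfspace* is a set $\{x\in\mathbb R^n: w\cdot x\le t\}$. We study the problem of PAC learning an intersection of $k$ halfspaces from random labeled examples.

For arbitrary distributions, no polynomial-time algorithm is known even when $k=2$. The first subexponential one is a recent result of Alman, Patel and Servedio [1]. Patel and Vempala [20] obtain time $2^{\tilde O(\sqrt n)}$ for polynomially many halfspaces under a mild margin condition.

More is known for special distributions. Baum [3] learned two origin-centered halfspaces in polynomial time under any symmetric distribution. For the Gaussian distribution, Klivans, O'Donnell and Servedio [15] achieve time $n^{\log k\cdot\mathrm{poly}(1/\varepsilon)}$. Vempala [24] achieves $\mathrm{poly}(n)$ times the smaller of $k^{\tilde O(\log k/\varepsilon^4)}$ and $(k/\varepsilon)^{O(k)}$.

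### 1.1 Log-Concave Densities

Distributions whose density has a concave logarithm include the Gaussians and the uniform distributions on convex bodies. Klivans, Long and Tang [14] showed that Baum's algorithm works for all of them, provided that both hyperplanes contain the mean. Vempala [23] handled $k$ hyperplanes through the mean in time $(nk/\varepsilon)^{O(k)}$.

For unrestricted hyperplanes, Kane, Klivans and Meka [11] gave the bound $n^{2^{\mathrm{poly}(k/\varepsilon)}}$. The closest work to ours is by Diakonikolas, Kane and Ma [7]. They use $(n/\varepsilon)^{O_k(1)}$ examples and time $n^{O_k(1)}\exp(\log^{O_k(1)}(1/\varepsilon))$. Both papers allow arbitrary functions of $k$ halfspaces and adversarial label noise, which we do not.

We prove (Theorem 3) that, for every $\gamma\in(0,1]$, intersections of $k$ halfspaces can be learned under any unknown log-concave distribution in time
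$$n^{(\log(2k)/\gamma)^{O(1)}}\cdot\varepsilon^{-1-\gamma}.$$
No centering is assumed. The exponent of $n$ is independent of $\varepsilon$ and polylogarithmic in $k$. The exponent of $1/\varepsilon$ is independent of $k$. It is also nearly optimal, since a single halfspace already requires $\Omega(1/\varepsilon)$ examples. Theorem 4 gives a proper learner, with a larger absolute constant as the exponent of $1/\varepsilon$. The power of $\log k$ in both theorems is large, and we have not optimized it.

### 1.2 Our approach: Cutting Off Negative Examples

Baum's algorithm begins by finding a halfspace that contains almost no positive examples. We look for one that contains a $k^{-O(1)}$ fraction of the negative examples and a much smaller fraction $\beta$ of the positive ones. We split space along it and continue on both sides. Each cell is convex, so the distribution within it remains log-concave. It suffices to take $\beta$ polynomially small in $k$, and so the cost of finding a cut does not depend on $\varepsilon$.

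At least a $1/k$ fraction of the negative examples violate the same constraint, and these have a log-concave distribution $Q$. If the mean of $Q$ is far from the positive examples, a semidefinite program finds a direction in which many negative examples are far away. If it is near, then the positive distribution ends abruptly at a nearby hyperplane. This forces a large cumulant of low order, from which we can recover the normal approximately.

Several ingredients come from earlier work. The analysis of the tree follows Kearns and Mansour [13], and our reweighting is that of AdaBoost [8]. Convex partitions and isoperimetry were applied to this problem in [7], and useful halfspaces are found by repeated random guessing in [1, 20]. We also rely on the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture. Other sources are credited where they are used.

## 2 Preliminaries

Throughout, $n,k\ge2$. The letters $C,c$ denote positive universal constants that may change from line to line; subscripted constants are fixed. We work in the real-number model, with exact Gaussian sampling, exponentials and singular value decompositions.

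### 2.1 Sample complexity and trials

**Theorem 1 ([25]).** *For any distribution on $\mathbb R^n$, with probability $1-\delta$, a sample of size $O((n+\log(1/\delta))/\xi^2)$ estimates the probabilities of all halfspaces to within $\xi$.*

**Definition 1 (trial).** *Let $\Lambda\ge2$ be a parameter. A trial is a randomized procedure that uses $n^{\Lambda^{O(1)}}$ steps and samples, and achieves its goal with probability at least $n^{-\Lambda^{O(1)}}$.*

A trial need not recognize its own success. It may therefore *guess* one of $n^{\Lambda^{O(1)}}$ alternatives. It may run $\Lambda^{O(1)}$ trials in sequence, each relying on the success of the earlier ones. It may also use rejection sampling with acceptance probability $n^{-\Lambda^{O(1)}}$, aborting if this takes too long. Waiting times are independent of the accepted points, so aborting costs only a constant factor in the success probability.

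### 2.2 Log-concave densities

**Lemma 1 (see [18]).**

(a) *Log-concavity is preserved by affine maps, by marginals, and by multiplication by a log-concave function, such as the indicator of a convex set.*

(b) *A halfspace containing the mean of a log-concave distribution has probability at least $1/e$.*

(c) *A real log-concave $Y$ of variance 1 has density at most 1, and $\Pr[|Y-\mathbb EY|\ge s]\le e^{1-s}$.*

(d) *A log-concave density on $\mathbb R^n$ with mean 0 and covariance $I$ is at most $2^{8n}n^{n/2}$ everywhere, and at least $2^{-8n}$ on the ball $\|x\|\le1/9$.*

**Definition 2.** *A random vector $X$ is $\xi$-isotropic if $\|\mathbb EX\|\le\xi$ and $(1-\xi)I\preceq\operatorname{Cov}X\preceq I$. It is nearly isotropic if this holds with $\xi=1/100$.*

**Lemma 2.** *Let $X\in\mathbb R^n$ and $Y\in\mathbb R$ be log-concave, and let $u$ be a unit vector.*

(a) *If $\mathbb EY^2=\rho^2$, then $\Pr[|Y|\le\rho/20]\le0.3$.*

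(b) *If $X$ is nearly isotropic and $u\cdot X\le t$ almost surely, then $t\ge0.3$.*

(c) *There is a constant $\lambda_0>0$ such that $\mathbb Ee^{\lambda_0(u\cdot X-1/10)}\le e^{-\lambda_0/20}$ whenever $X$ is nearly isotropic.*

(d) *If $\mathbb EXX^T\preceq2I$, then with probability $0.99$, $(nd)^{O(d)}/\xi^2$ samples estimate all moment and cumulant tensors of order at most $d$ to Frobenius error $\xi\le1$. For any log-concave $X$, $\mathrm{poly}(n/\xi)$ samples yield affine coordinates in which $X$ is $\xi$-isotropic, with the same probability.*

*Proof.* For Part a, use the density bound if $\operatorname{Var}Y\ge\rho^2/9$, and Chebyshev's inequality otherwise. Lemmas 1b and 1c give $t\ge\sqrt{0.99}/e-0.01$, which proves Part b. The tail bound gives $\mathbb Ee^{\lambda u\cdot X}\le e^{\lambda/100}(1+C\lambda^2)$ for $0\le\lambda\le1/2$, which proves Part c.

For Part d, the tail bound and Hölder's inequality bound the second moment of each monomial by $(Cd)^{2d}$. Apply Chebyshev's inequality and express the cumulants in terms of moments. The last claim follows from the case $d=2$, since empirical means and covariances commute with affine maps. □

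The next theorem is the KLS conjecture. It was proved by Bizeul, Klartag and Lehec [5, Theorem 1.1], building on work of Song and Zhang; see also [4]. The concentration bound follows from the variance bound by [9].

**Theorem 2 ([5]).** *There is a constant $C_P\ge1$ such that, if $X$ is log-concave and $\operatorname{Cov}X\preceq I$, then $\operatorname{Var}f(X)\le C_P\,\mathbb E\|\nabla f(X)\|^2$ for all locally Lipschitz, square-integrable $f$. If $f$ is 1-Lipschitz, then $\Pr[|f(X)-\mathbb Ef(X)|\ge s]\le Ce^{-cs}$.*

### 2.3 Tensors and Gaussian vectors

For a tensor $T$, let $T(x)$ be its contraction with $x$ in the first index, and let $\|T\|_F$ be its Frobenius norm. Dividing the indices into two nonempty groups *flattens* $T$ into a matrix. Let $\|T\|_\flat$ be the largest operator norm of a flattening. For unit $x$ we have $\|T(x)\|_F\le\|T\|_\flat\le\|T\|_F$. For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares.

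**Lemma 3 (cf. [19]).** *If $T$ has order between 3 and $d$, and $G\sim N(0,I)$, then $\|T(G)\|_\flat\le C_0\sqrt{d\log n}\,\|T\|_\flat$ with probability at least $7/8$. Here $C_0\ge2$ is a constant.*

*Proof.* A flattening of $T(G)$ has the form $\sum_iG_iB_i$. Both $\|\sum B_iB_i^T\|$ and $\|\sum B_i^TB_i\|$ are squared norms of flattenings of $T$. By the tail bound for matrix Gaussian series [22, Corollary 4.2], the norm of $\sum_iG_iB_i$ exceeds $s\|T\|_\flat$ with probability at most $2n^de^{-s^2/2}$. There are at most $2^d$ flattenings. □

**Lemma 4.** *Let $\|w\|=1$. If an event has probability $p$ when $g_1,\dots,g_d$ are independent $N(w,\sigma^2I)$ vectors, then it has probability at least $p^2e^{-d/\sigma^2}$ when they are independent $N(0,\sigma^2I)$ vectors.*

*Proof.* The likelihood ratio has second moment $e^{d/\sigma^2}$. Apply the Cauchy–Schwarz inequality. □

## 3 The Algorithm

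Let $\mathcal D$ be the distribution, and let $K=\bigcap_{i\le k}\{x:w_i\cdot x\le t_i\}$ be the target. The algorithm builds a decision tree whose internal nodes test halfspaces.

1. Let $c_0\le1$ be the constant of Lemma 11. Set $\nu:=\gamma/10$, $\alpha_1:=c_0/k^3$, and
$$\beta:=\tfrac13(\nu\alpha_1/4)^{1/\nu},\qquad \Lambda:=2+\log(1/\beta),$$
$$\varepsilon_1:=(\nu\alpha_1\varepsilon/32)^{1/(1-2\nu)},\qquad N_0:=4/(\nu\alpha_1\varepsilon_1^{2\nu}).$$
Start with one open leaf, $\mathbb R^n$.
2. Choose an open leaf $R$ and draw $C\varepsilon_1^{-1}\log(N_0/\delta)$ examples. If, for one of the two labels, less than a $2\varepsilon_1$ fraction of the examples lie in $R$ and have that label, close $R$ with the opposite label and go to Step 5.
3. Let $P$ and $M$ be $\mathcal D$ conditioned on $R\cap K$ and on $R\setminus K$. Run the trial of Lemma 11 with $\alpha=1/k$, independently $n^{\Lambda^C}\log(N_0/\delta)$ times.
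4. Estimate $P(H)$ and $M(H)$ to within $\beta$ for each halfspace $H$ produced. Choose one whose estimates are at most $2\beta$ and at least $3\alpha_1/4$, respectively. Replace $R$ by the open leaves $R\cap H$ and $R\setminus H$.
5. If an open leaf remains, return to Step 2. Otherwise output the tree.

**Outline of proof.** Most of the work goes into Lemma 11, which supplies the cuts. Lemma 5 bounds the flattenings of the cumulant tensors of a log-concave distribution, independently of $n$. It has two uses.

First, Lemma 6 shows that a nearby bounding hyperplane forces a large cumulant in its normal direction. The two bounds together let us find a vector weakly correlated with the normal (Lemma 7), and repeated conditioning then gives an accurate approximation (Lemma 8).

Second, Lemma 5 yields sum-of-squares bounds on moments (Lemma 9). These let us detect distant negative examples (Lemma 10).

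Lemma 11 combines the two cases, and Theorem 3 bounds the size of the tree.

We write $\kappa_d$ for the $d$th derivative at 0 of $F(\theta):=\log\mathbb Ee^{\theta\cdot X}$. For flattenings with a single row index, the following bound appears in [5]. The polynomials in the proof were used with a Poincaré inequality by Li and Liu [17].

**Lemma 5.** *If $X$ is log-concave and $\operatorname{Cov}X\preceq I$, then $\|\kappa_d\|_\flat\le C_1^d\,d!$ for all $d\ge2$, where $C_1:=2\sqrt{C_P}$.*

*Proof.* Define symmetric tensors $A_a(x)$ by
$$e^{\theta\cdot x-F(\theta)}=\sum_{a\ge0}\langle A_a(x),\theta^{\otimes a}\rangle .$$
Then $A_0=1$, and $\mathbb EA_a(X)=0$ for $a\ge1$. For a symmetric tensor $U$, differentiation gives $\partial_i\langle A_a,U\rangle=\langle A_{a-1},U(e_i)\rangle$. By Theorem 2 and induction, $\mathbb E\langle A_a(X),U\rangle^2\le C_P^a\|U\|_F^2$. Hence the $n^a\times n^b$ matrix $\Gamma_{a,b}:=\mathbb E[A_a(X)\otimes A_b(X)]$ has norm at most $C_P^{(a+b)/2}$.

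For small $\theta$ and $\phi$,
$$F(\theta+\phi)-F(\theta)-F(\phi)=\log\Big(1+\sum_{a,b\ge1}\langle\theta^{\otimes a},\Gamma_{a,b}\,\phi^{\otimes b}\rangle\Big).$$
Compare the terms of degree $a\ge1$ in $\theta$ and $b\ge1$ in $\phi$. The $n^a\times n^b$ flattening of $\kappa_{a+b}/(a!\,b!)$ is obtained from
$$\sum_{j\ge1}\frac{(-1)^{j-1}}j\sum_{\substack{a_1+\dots+a_j=a\\ b_1+\dots+b_j=b}}\Gamma_{a_1,b_1}\otimes\dots\otimes\Gamma_{a_j,b_j}\qquad(a_i,b_i\ge1)$$
by projecting orthogonally onto symmetric tensors on each side. There are at most $2^{a+b}$ terms, each of norm at most $C_P^{(a+b)/2}$. □

A variable bounded above by $t$ cannot match $O(t^2)$ moments of a Gaussian (see, for example, [6]). We need a quantitative version for cumulants.

**Lemma 6.** *Let $Y$ have mean 0, variance 1 and finite moments, and suppose $Y\le t$ almost surely. Let $r>25t^2$ be even. Then $|\kappa_d(Y)|\ge(d-1)!/(3\sqrt r)^{d-2}$ for some $3\le d\le r+1$.*

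*Proof.* Suppose not. Put $a:=\sqrt r$ and $m_i:=\mathbb E(a+Y)^i$, so that $m_0=1$ and $m_1=a$. The recurrence relating moments and cumulants reads
$$m_{i+1}=am_i+im_{i-1}+\sum_{j=2}^i\binom ij\kappa_{j+1}m_{i-j}.$$
We claim that, for $1\le i\le r$,
$$\tfrac i2m_{i-1}\le m_{i+1}-am_i\le\tfrac{3i}2m_{i-1}.\tag{1}$$
If (1) holds below $i$, then $0<m_{i-j}\le m_{i-1}/a^{j-1}$ for $1\le j\le i$. Since $\binom ij\le ir^{j-1}/j!$, the $j$th term of the sum is at most $3^{1-j}im_{i-1}$ in absolute value. Summing over $j\ge2$ proves (1).

The upper bound in (1) gives $m_r\le(a+\frac{3r}{2a})m_{r-1}=\frac52\sqrt r\,m_{r-1}$. As $r$ is even, the lower bound gives
$$\tfrac r2m_{r-1}\le\mathbb E[Y(a+Y)^r]\le tm_r\le\tfrac52t\sqrt r\,m_{r-1}.$$
Thus $r\le25t^2$, a contradiction. □

To extract a direction from a large cumulant we use random contractions, as in the tensor decomposition algorithm of Ma, Shi and Steurer [19]. Our signal is exponentially small in the order of the tensor. By spreading this loss over all the contractions, we obtain a correlation that is only polynomially small.

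**Lemma 7.** *Let $X$ be log-concave and nearly isotropic. Suppose $w\cdot(X-\mathbb EX)\le t$ almost surely, where $w$ is an unknown unit vector and $1\le t\le\Lambda^{O(1)}$. There is a trial that, given $t$ and samples of $X$, outputs a unit vector $u$ with $u\cdot w\ge c_1/t^3$.*

*Proof.* Apply Lemma 6 to the standardization of $w\cdot X$, and guess the order $d=O(t^2)$. For a suitable $\eta=c/t\le1/2$, the tensor $\kappa_d/(2C_1^dd!)$ has absolute value at least $2\eta^d$ at $(w,\dots,w)$. Estimate this tensor to Frobenius error $\eta^d$. By Lemma 5, the estimate $T$ satisfies
$$\|T\|_\flat\le1,\qquad|T(w,\dots,w)|\ge\eta^d.$$

There are two stages. Each draws vectors $g_i\sim N(0,\sigma^2I)$ for some $\sigma$ with $d/\sigma^2\le\Lambda^{O(1)}\log n$. By Lemma 4, we may analyze each stage as if $g_i=w+\sigma G_i$ with $G_i\sim N(0,I)$.

*Stage 1: passing to a tensor of bounded Frobenius norm.* Let $y:=T(w,\dots,w,\cdot)$ and $\hat y:=y/\|y\|$, and note that $\|y\|\ge\eta^d$. Take $\sigma:=\eta^3/(2C_0\sqrt{d\log n})$. Compute $T_0:=T$ and $T_i:=T_{i-1}(g_i)$ for $1\le i\le d-2$.

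Write $T_i=U_i+V_i$, where $U_0:=T$, $V_0:=0$, and
$$U_i:=\sigma U_{i-1}(G_i),\qquad V_i:=U_{i-1}(w)+V_{i-1}(w)+\sigma V_{i-1}(G_i).$$
Given the past, the following events have probabilities at least $1/2$, $7/8$ and $8/9$, by symmetry, Lemma 3 and Markov's inequality respectively:

- $T_i(w,\dots,w,\hat y)\ge T_{i-1}(w,\dots,w,\hat y)$;
- $\|U_i\|_\flat\le(\eta^3/2)\|U_{i-1}\|_\flat$;
- $\|V_{i-1}(G_i)\|_F\le3\|V_{i-1}\|_F$.

So with probability at least $4^{-d}$, all three hold for every $i$. In that case $\|V_i\|_F\le1+2\|V_{i-1}\|_F$. Since $3(d-2)\ge d$, the final matrix $B:=T_{d-2}=U+V$ satisfies
$$\|B\hat y\|\ge\eta^d,\qquad\|U\|\le\eta^d/2,\qquad\|V\|_F\le2^{d-2}.$$

Let $v_1,\dots,v_n$ be right singular vectors of $B$. By Weyl's inequality, its singular values obey $s_j(B)^2\le2s_j(V)^2+\eta^{2d}/2$. Therefore
$$\eta^{2d}\le\sum_js_j(B)^2(v_j\cdot\hat y)^2\le\eta^{2d}/2+2\|V\|_F^2\max_j(v_j\cdot\hat y)^2 .$$
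Guess $j$ with $|v_j\cdot\hat y|\ge\eta^d/2^{d-1}$, and let $S_0:=T(\cdot,\dots,\cdot,v_j)$. This tensor has order $d-1$, and
$$\|S_0\|_F\le1,\qquad|S_0(w,\dots,w)|=|y\cdot v_j|\ge\eta^{2d}/2^{d-1}\ge(\eta^3/2)^{d-1}.\tag{2}$$

*Stage 2: finding the direction.* Now take $\sigma:=\eta^3/6$ and fresh vectors $g_i$. Compute $S_i:=S_{i-1}(g_i)$ for $1\le i\le d-1$. By symmetry and Markov's inequality, with probability at least $4^{-d}$ every $i$ satisfies
$$|S_i(w,\dots,w)|\ge|S_{i-1}(w,\dots,w)|,\qquad\|S_i\|_F^2\le4\big(\|S_{i-1}(w)\|_F^2+\sigma^2\|S_{i-1}\|_F^2\big).$$
If $\|S_i(w)\|_F\le\sigma\|S_i\|_F$ held for all $i\le d-2$, the scalar $S_{d-1}$ would have absolute value at most $(\sqrt8\sigma)^{d-1}<(\eta^3/2)^{d-1}$. This is impossible by (2).

So we can guess $i$ with $\|S_i(w)\|_F>\sigma\|S_i\|_F$. View $S_i$ as a matrix whose rows correspond to its first index. The ratio $\|S_i(w)\|_F^2/\|S_i\|_F^2$ is a weighted average of $(u\cdot w)^2$ over the left singular vectors $u$. One of them therefore has $|u\cdot w|>\sigma$. Guess it and its sign. □

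We next improve the correlation by conditioning on regions closer and closer to the hyperplane.

**Lemma 8.** *Let $X$ be log-concave and nearly isotropic. Suppose $w\cdot X\le\Delta$ almost surely, where $w$ is an unknown unit vector and $1\le\Delta\le\Lambda^{O(1)}$. There is a trial that, given $\Delta$ and samples of $X$, outputs a unit vector $\hat w$ with $\|\hat w-w\|\le1/(5\Delta)$.*

*Proof.* Put $\zeta:=1/(100\Delta)$, $t:=2\Delta/\zeta$ and $\eta:=c_1/t^3$. We maintain a convex set $R$, initially $\mathbb R^n$. Its *gap* $\Delta-\mathbb E[w\cdot X\mid R]$ is nonnegative, starts below $2\Delta$, and will only decrease. In each round, guess whether $\operatorname{Var}(w\cdot X\mid R)\le\zeta^2$, and stop if so.

Otherwise, change coordinates so that $X$ conditioned on $R$ becomes an $(\eta/2)$-isotropic vector $X'$. Up to an additive constant, $w\cdot x=\lambda\,w'\cdot x'$ with $\|w'\|=1$ and $\lambda>\zeta$. Thus $W:=w'\cdot(X'-\mathbb EX')$ is at most $t$. Lemma 7 gives $u$ with $u\cdot w'\ge\eta$. For $V:=u\cdot X'$, we get
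$$\eta/2\le\mathbb E[WV]=\int_{-\infty}^\infty\mathbb E[W\mathbf 1_{V\ge b}]\,db .$$
By Cauchy–Schwarz and $\mathbb EW=0$, the integrand has absolute value at most
$$\min\{\Pr[V\ge b],\Pr[V<b]\}^{1/2}\le\min\{1,Ce^{-|b|/2}\}.$$
The integral over $[-B,B]$ is therefore at least $\eta/4$, where $B:=C\log(1/\eta)$.

Put $\eta':=\eta/(16B)$ and choose $b$ uniformly in $[-B,B]$. With probability at least $\eta'$, we have $\mathbb E[W\mathbf 1_{V\ge b}]\ge\eta'$. Then $\Pr[V\ge b]\ge\eta'^2$ and $\mathbb E[W\mid V\ge b]\ge\eta'$. Intersect $R$ with the halfspace $\{V\ge b\}$. This lowers the gap by at least $\zeta\eta'$.

After $\Lambda^{O(1)}$ rounds we must stop, with $\operatorname{Var}(w\cdot X\mid R)\le\zeta^2$ and $\Pr[R]\ge e^{-\Lambda^{O(1)}}$. Return to the original coordinates. Let $\Sigma:=\operatorname{Cov}(X\mid R)$, and compute $\hat\Sigma$ with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Let $E$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at most $1/8$. Since $w^T\hat\Sigma w\le2\zeta^2$, the vector $w$ is within $4\zeta$ of $E$.

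It remains to bound $D:=\dim E$. The function $f(x):=\|\mathrm{proj}_E(x-\mathbb E[X\mid R])\|$ is 1-Lipschitz, and $\mathbb E[f\mid R]\le\sqrt D/2$. On the other hand, $\mathbb Ef^2\ge0.99D$, so Theorem 2 gives $\mathbb Ef\ge0.9\sqrt D-C$. Integrating the tail bound in Theorem 2 gives
$$|\mathbb E[f\mid R]-\mathbb Ef|\le C\log(e/\Pr[R]).$$
Hence $D\le\Lambda^{O(1)}$. Output a uniformly random unit vector of $E$. With probability at least $(\zeta/3)^D$ it is within $\zeta$ of the normalized projection of $w$, and so within $9\zeta$ of $w$. □

We turn to distant negative examples. The next lemma is a form of a theorem of Kothari and Steinhardt [16] (see also [21]). It follows quickly from Lemma 5.

**Lemma 9.** *Let $r\ge2$. Draw $x_1,\dots,x_s$ from a log-concave $Q$, where $s\ge(nr)^{Cr}$, and put $a(u):=\frac1s\sum_i(u\cdot x_i)^2$. With probability $0.99$, $a(u)$ is within a factor 2 of $\mathbb E_Q(u\cdot x)^2$ for all $u$, and*
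$$\frac1s\sum_i(u\cdot x_i)^{2j}\preceq(C_2j)^{2j}a(u)^j\qquad(1\le j\le r).$$

*Proof.* The statement is invariant under invertible linear maps, so assume $\mathbb E_Qxx^T=I$. Then $\|\kappa_1\|\le1$, and Lemma 5 applies. We have
$$\mathbb E_Q(u\cdot x)^{2j}=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}(u,\dots,u),$$
where $\pi$ ranges over the partitions of a set of size $2j$.

Flatten each factor as evenly as possible. The number of odd blocks is even, so half of them can give their extra index to the rows, and half to the columns. The sum becomes $\langle u^{\otimes j},Wu^{\otimes j}\rangle$ with
$$\|W\|\le C_1^{2j}\sum_\pi\prod_{B\in\pi}|B|!\le(2C_1)^{2j}(2j)!.$$
By Lemma 2d, the empirical moment tensors are within $1/2$ of the true ones in Frobenius norm. So $\frac1s\sum_i(u\cdot x_i)^{2j}\preceq(\|W\|+1)\|u\|^{2j}$, and $\frac12\|u\|^2\preceq a(u)\preceq2\|u\|^2$. The lemma follows. □

We write $M\ge\alpha Q$ if $M$ is a mixture in which $Q$ has weight $\alpha$ and the remainder is arbitrary. The program below assigns a second-moment matrix to each sample point. It requires that a point seldom be large in a direction where its matrix is small. Forcing a solution to cover the inliers, and rounding at a single sample point, are ideas from list-decodable regression [12, 26].

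**Lemma 10.** *Let $M\ge\alpha Q$, where $Q$ is log-concave and $e^{-\Lambda}\le\alpha\le1/2$. Put $\rho^2:=\|\mathbb E_Qxx^T\|$ and $r:=\lceil\log(1/\alpha)\rceil+1$. There is a trial that, given $\alpha$ and samples of $M$, outputs a unit vector $u$ with*
$$M\{x:u\cdot x\ge c\rho/r^{3/2}\}\ge c\alpha/r^6.$$

*Proof.* Take an integer $s=(nr/\alpha)^{\Theta(r)}$ that is large enough, and draw $N:=\lceil2s/\alpha\rceil$ points $x_i$ from $M$. Let $u_*$ be a unit top eigenvector of $\mathbb E_Qxx^T$. With probability at least $1/2$, all of the following hold:

- At least $s$ points come from $Q$. Let $J$ index the first $s$ of them.
- These $s$ points satisfy Lemma 9, with quadratic form $a(u)$.
- At least half of them have $|u_*\cdot x_i|\ge\rho/20$ (Lemma 2a).
- The whole sample estimates all halfspace probabilities to within $C\sqrt{n/s}$.

The maximum of $\sqrt{a(u)}$ over unit vectors lies between $\max_J\|x_i\|/\sqrt s$ and $\max_J\|x_i\|$. By guessing a scale of the form $2^{-h}\|x_i\|$, with $0\le h\le\log_2s$, we may rescale so that this maximum is in $[1/2,1]$. Then $1/3\le\rho\le3/2$ and $a(u)\preceq\|u\|^2$. Discard all points of norm greater than $\sqrt s$; none of them is in $J$.

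*The program.* Let $m=\Theta(r^3)$ be a power of two, large enough that $\tau_0:=(C_2^2r^3/m)^r$ satisfies
$$40\tau_0/\alpha\le60^{-2r}/10 .\tag{3}$$
Introduce one indeterminate $z_l$ for each point, and put $a_z(u):=\frac1s\sum_lz_l(u\cdot x_l)^2$.

The unknowns are a number $\tau\in[0,1]$ and, for each $i$, a linear functional $L_i$ on polynomials in $z$ of degree at most $m$. Write $p_i:=L_i[1]$. We maximize
$$\frac1s\sum_ip_i-\frac{\tau}{10\tau_0}$$
subject to the following constraints, where $\preceq$ refers to polynomials in $u$.

(i) Each $L_i$ is nonnegative on squares, and at most 1 in absolute value on monomials. Also $0\le L_i[z_l]\le p_i$ and $\sum_lL_i[z_l]\le sp_i$.

(ii) For each $i$, $\ \frac1s\sum_lL_i[z_l](u\cdot x_l)^4\preceq(2C_2)^4p_i\|u\|^4$.

(iii) $\frac1s\sum_i(u\cdot x_i)^{2r}L_i\big[(\|u\|^2-a_z(u))^m\big]\preceq\tau\|u\|^{2r+2m}$.

This is a bounded semidefinite program of size $N':=(nN)^{O(m)}$. For an interior point, take $\tau=1/2$ and let each $L_i$ be $\zeta$ times the expectation over $[0,\zeta]^N$, with $\zeta=2^{-\mathrm{poly}(N')}$. A ball of radius $2^{-\mathrm{poly}(N')}$ about this point is feasible. The ellipsoid method [10] therefore finds a feasible solution within $1/10$ of the optimum in time $\mathrm{poly}(N')$. Fix this solution.

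*The solution covers most of $J$.* Since zero is feasible, $\tau\le10\tau_0(N/s+1/10)\le40\tau_0/\alpha$.

Let $L_*$ be evaluation at the indicator vector of $J$. It satisfies (i) and (ii). Both $a$ and $\|u\|^2-a$ are sums of squares, so the binomial theorem gives
$$\binom{m+r}r a^r(\|u\|^2-a)^m\preceq\|u\|^{2r+2m}.$$
With Lemma 9 and $\binom{m+r}r\ge(m/r)^r$, this yields
$$\frac1s\sum_{i\in J}(u\cdot x_i)^{2r}(\|u\|^2-a(u))^m\preceq\tau_0\|u\|^{2r+2m}.$$
Each summand in (iii) is a sum of squares in $u$, because $m$ is even and $L_i$ is nonnegative on squares. So we remain feasible if we replace $L_i$ by $L_*$ for all $i\in J$ and add $\tau_0$ to $\tau$. This cannot raise the objective by more than $1/10$, and hence
$$\sum_{i\in J}(1-p_i)\le s/5 .\tag{4}$$

*Rounding.* Let $J':=\{i\in J:|u_*\cdot x_i|\ge1/60,\ p_i>0\}$. By (4), $\sum_{J'}p_i\ge0.3s$. For $i\in J'$ put $a_i:=L_i[a_z(u_*)]/p_i$. As $m$ is a power of two, repeated use of Cauchy–Schwarz gives $L_i[(1-a_z(u_*))^m]\ge p_i(1-a_i)^m$. Evaluating (iii) at $u_*$ and using (3), we obtain
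$$\sum_{i\in J'}p_i(1-a_i)^m\le s/10 .$$
So some $i\in J'$ has $(1-a_i)^m\le1/3$, which forces $a_i\ge1/(2m)$. Guess this $i$.

The weights $y_l:=L_i[z_l]/p_i$ lie in $[0,1]$ and sum to at most $s$. Let $u$ be a unit top eigenvector of $\frac1s\sum_ly_lx_lx_l^T$. Then $\frac1s\sum_ly_l(u\cdot x_l)^2\ge1/(2m)$, and the points with $(u\cdot x_l)^2<1/(4m)$ contribute at most $1/(4m)$. By (ii) and Cauchy–Schwarz, at least $cs/m^2$ points have $|u\cdot x_l|\ge1/(2\sqrt m)$.

Guess the sign of $u$. The halfspace $\{u\cdot x\ge\rho/(3\sqrt m)\}$ then contains a $c\alpha/m^2$ fraction of the sample. For our choice of $s$, its probability under $M$ is at least half of that. □

We can now prove the separation lemma used in Step 3.

**Lemma 11.** *Let $P$ and $Q$ be log-concave, and let $q$ be the mean of $Q$. Suppose there is $w\ne0$ with $w\cdot x\le w\cdot q$ for $P$-almost every $x$. Let $M\ge\alpha Q$, let $0<\beta\le\alpha\le1/2$, and put $\Lambda:=2+\log(1/\beta)$. There is a trial that, given $\alpha$, $\beta$ and samples of $P$ and $M$, outputs a halfspace $H$ with*
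$$P(H)\le\beta,\qquad M(H)\ge c_0\alpha^3.$$

*Proof.* Put $i_*:=\lceil(20/\lambda_0)\log(2/\beta)\rceil$, $b:=\log(2i_*/\beta)$ and $\Delta:=C_3\Lambda^3$, for a large constant $C_3$. We construct affine functions $\ell_i$ and convex sets $R_i\subseteq\{\ell_i\le b\}$, starting from $\ell_0:=0$ and $R_0:=\mathbb R^n$. Writing $Z_i:=\mathbb E_P[e^{\ell_i}\mathbf 1_{R_i}]$, we maintain
$$\ell_i(q)\ge0,\qquad Z_i\le e^{-i\lambda_0/20},\qquad P(R_i)\ge1-ie^{-b}.\tag{5}$$
By Lemma 1b, the set $H_i:=\{\ell_i\ge0\}$ has $Q(H_i)\ge1/e$, and so $M(H_i)\ge\alpha/e$. In each round we guess which of three cases applies.

*Case 1: $Z_i\le\beta/2$.* By (5), this happens no later than round $i_*$. Output $H_i$. Markov's inequality gives $P(H_i)\le Z_i+i_*e^{-b}\le\beta$.

In the other cases, let $P_i$ be the log-concave distribution proportional to $e^{\ell_i}\mathbf 1_{R_i}P$. To sample it, accept a point of $P$ with probability $e^{\ell_i-b}\mathbf 1_{R_i}$. The acceptance rate is at least $\beta e^{-b}/2$. Change coordinates so that $P_i$ is nearly isotropic, and scale $w$ to be a unit vector in these coordinates.

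*Case 2: $Z_i>\beta/2$ and $\|q\|\le\Delta$.* Under $P_i$ we have $w\cdot x\le w\cdot q\le\Delta$, and Lemma 2b gives $w\cdot q\ge0.3$. Lemma 8 therefore gives a unit vector $\hat w$ with $\hat w\cdot q\ge1/10$. Set
$$\ell_{i+1}(x):=\ell_i(x)+\lambda_0(\hat w\cdot x-1/10),\qquad R_{i+1}:=R_i\cap\{\ell_{i+1}\le b\}.$$
By Lemma 2c, $\mathbb E_P[e^{\ell_{i+1}}\mathbf 1_{R_i}]\le Z_ie^{-\lambda_0/20}\le1$. This bounds $Z_{i+1}$. By Markov's inequality, it also gives $P(R_i\setminus R_{i+1})\le e^{-b}$. Thus (5) is preserved.

*Case 3: $Z_i>\beta/2$ and $\|q\|>\Delta$.* Let $M'$ and $Q'$ be $M$ and $Q$ conditioned on $H_i$. Then $Q'$ is log-concave and $M'\ge(\alpha/e)Q'$. By Lemma 2a, the slab $\{|q\cdot x|/\|q\|\le\Delta/20\}$ has $Q$-probability at most $0.3<1/e$. Hence $\|\mathbb E_{Q'}xx^T\|\ge c\Delta^2$.

Put $h:=1/10+\lambda_0^{-1}\log(2/\beta)$, and apply Lemma 10 to $M'$. Its threshold is at least $c\Delta/\Lambda^{3/2}$, which exceeds $h$ if $C_3$ is large. We obtain a unit vector $u$ with $M'\{u\cdot x\ge h\}\ge c\alpha^2$. Output
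$$H:=\{x:\ell_i(x)+\lambda_0(u\cdot x-h)\ge0\}.$$
It contains $H_i\cap\{u\cdot x\ge h\}$, so $M(H)\ge c\alpha^3$. By Markov's inequality and Lemma 2c,
$$P(H)\le Z_ie^{-\lambda_0(h-1/10)}+i_*e^{-b}\le\beta .$$

There are $O(\Lambda)$ rounds, so the whole procedure is a trial. □

It remains to analyze the tree.

**Theorem 3.** *Let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$. For every log-concave distribution on $\mathbb R^n$ and every intersection of $k$ halfspaces, with probability at least $1-\delta$, the algorithm outputs a hypothesis of error at most $\varepsilon$ in time*
$$n^{(\log(2k)/\gamma)^{O(1)}}\,\varepsilon^{-1-\gamma}\log^2(1/\delta).$$

*Proof.* Write $p_+(R):=\mathcal D(R\cap K)$ and $p_-(R):=\mathcal D(R\setminus K)$. Each probabilistic claim below fails with probability at most $c\delta/N_0$ at a given node. As long as none fails, there will be at most $2N_0+1$ nodes, so a union bound applies.

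By the Chernoff bound, a leaf closed in Step 2 contributes at most $4\varepsilon_1$ to the error. A leaf that reaches Step 3 has $p_+(R),p_-(R)\ge\varepsilon_1$.

In Step 3, $P$ is log-concave because $R\cap K$ is convex. For some $i$, the convex set $R\cap\{w_i\cdot x>t_i\}$ has probability at least $p_-(R)/k$. Let $Q$ be $\mathcal D$ conditioned on this set. Then $M\ge Q/k$, and Lemma 11 applies with $w=w_i$. So one of the trials succeeds. Since $\beta\le\alpha_1/4$, Step 4 finds a halfspace, and it satisfies $P(H)\le3\beta$ and $M(H)\ge\alpha_1/2$.

Give each leaf the potential $\Phi(R):=(p_+(R)p_-(R))^\nu$. Then
$$\Phi(R\cap H)+\Phi(R\setminus H)\le\big((3\beta)^\nu+(1-\alpha_1/2)^\nu\big)\Phi(R)\le(1-\nu\alpha_1/4)\,\Phi(R).$$
The total potential starts below 1, and each split lowers it by at least $\nu\alpha_1\varepsilon_1^{2\nu}/4=1/N_0$. So there are at most $N_0$ splits and $2N_0$ leaves. The error is at most $8N_0\varepsilon_1=\varepsilon$.

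A node needs $n^{\Lambda^{O(1)}}\log(N_0/\delta)$ samples of $P$ and $M$, and so $O(1/\varepsilon_1)$ times as many examples. Testing whether an example lies in $R$ takes $O(nN_0)$ steps. Including Step 4, the total time is at most
$$n^{\Lambda^{O(1)}}N_0^2\,\varepsilon_1^{-1}\log^2(N_0/\delta).$$
Here $\Lambda=O(\gamma^{-1}\log(k/\gamma))$ and $N_0^2/\varepsilon_1=(k/\gamma)^{O(1)}\varepsilon^{-(1+4\nu)/(1-2\nu)}$. Finally, $(1+4\nu)/(1-2\nu)\le1+3\gamma/4$ and $\log^2N_0\le(k/\gamma)^{O(1)}\varepsilon^{-\gamma/4}$. □

## 4 Proper Learning

A very accurate hypothesis can answer membership queries close to a random example. Baum [27] used membership queries to locate hyperplanes, and we do the same with these simulated ones.

**Theorem 4.** *Under any log-concave distribution, an intersection of $k$ halfspaces can be PAC learned in time $n^{(\log 2k)^{O(1)}}\varepsilon^{-O(1)}\log^2(1/\delta)$, with a hypothesis that is an intersection of at most $k$ halfspaces.*

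*Proof.* By repetition and testing, it suffices to succeed with probability $1/2$. If a sample indicates that $\mathcal D(K)\le\varepsilon$, output the empty set. We may thus assume $\mathcal D(K)\ge\varepsilon/2$.

Make $\mathcal D$ nearly isotropic, take $\|w_i\|=1$, and define the slacks $d_i(x):=t_i-w_i\cdot x$. For a large constant integer $C_4$, put
$$\xi:=\lceil nk/\varepsilon\rceil^{-C_4},\qquad\rho:=\xi^5,\qquad B:=\xi^{-1/2},\qquad\xi_1:=Cn\xi.$$
Let $X':=(1-20\rho)X$, where $X\sim\mathcal D$. By Lemma 1c, $\Pr[\|X\|>B]\le\xi^{10}$. The learner works as follows.

1. Use Theorem 3 to obtain a hypothesis $h$ of error $\xi^{14}$.
2. Draw $\xi^{-8}$ copies $x$ of $X'$, and treat each one that $h$ labels positive as follows. For $e\in\{\pm e_1,\dots,\pm e_n\}$, let $s(e)$ be the least multiple $s$ of $\xi^{10}$ in $(0,\rho]$ for which $h(x+se)$ is negative, or $\rho$ if there is none. Put $v_j:=1/s(e_j)-1/s(-e_j)$. If $\|v\|\ge1/(2\xi\rho)$, record $v/\|v\|$.
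3. Keep a maximal set of recorded vectors with pairwise distances greater than $2\xi_1$.
4. Draw $\lceil100k/\varepsilon\rceil$ positive examples. For each kept $u$, take the smallest halfspace $\{u\cdot x\le b\}$ containing them. Output the intersection $\hat K$.

*The queries are answered correctly.* Let $f$ be the density of $\mathcal D$, and fix $y$ with $\|y\|\le\rho$. At the point $z=(1-20\rho)x+y$, the density of $X'+y$ is $(1-20\rho)^{-n}f(x)$. Log-concavity and Lemma 1d give
$$f(z)\ge f(x)^{1-20\rho}f\big(y/(20\rho)\big)^{20\rho}\ge e^{-Cn^2\rho}f(x).$$
So $X'+y$ has density at most $2f$. All $O(n\xi^{-13})$ possible queries are therefore answered correctly, except with probability $O(n\xi)$.

*Recorded vectors are close to normals.* One- and two-dimensional marginals have bounded densities. Except with probability $O(k^2\xi)$, we thus have the following:

- All points drawn in Steps 2 and 4 have norm at most $B$.
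- No point of Step 2 has $|d_i|\le\xi^9$ for any $i$.
- No point of Step 2 has $|d_i|,|d_j|\le\rho$ for a pair with $\|w_i-w_j\|>\xi$ and $\|w_i+w_j\|>\xi$.

Nor can such a point have $|d_i|,|d_j|\le\rho$ with $\|w_i+w_j\|\le\xi$. That would confine $K\cap\{\|x\|\le B\}$ to a slab of width $2\rho+2\xi B$, contradicting $\mathcal D(K)\ge\varepsilon/2$.

Consider a point $x\in K$ of Step 2, with least slack $d=d_i(x)$. If $d>\rho$, then $v=0$. Otherwise, every $j$ with $d_j(x)\le\rho$ has $\|w_j-w_i\|\le\xi$. The distance from $x$ to the boundary of $K$ along $e$ is the reciprocal of $\max_j(w_j\cdot e)_+/d_j(x)$. Allowing for the cutoff at $\rho$ and for the grid, we get $|d/s(e)-(w_i\cdot e)_+|\le2\xi+d/\rho$. Hence
$$\|dv-w_i\|\le2\sqrt n\,(2\xi+d/\rho).\tag{6}$$
Since $\|v\|\le\sqrt n/d$, a recorded vector has $d\le2\sqrt n\,\xi\rho$. By (6), it is within $\xi_1$ of $w_i$. So at most $k$ vectors are kept. Conversely, (6) shows that a vector is recorded whenever $d\le\xi\rho$.

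*The error is small.* The expected value of $\mathcal D(K\setminus\hat K)$ is at most $\varepsilon/100$, so it is at most $\varepsilon/2$ with probability $0.98$.

To bound $\mathcal D(\hat K\setminus K)$, let $A$ be the set of $j$ with $\Pr[X'\in K,\ d_j(X')\le\xi\rho]\ge\xi^2\rho$. Let $K_A$ be the intersection of the corresponding halfspaces. Except with probability $ke^{-1/\xi}$, each of these events occurs in Step 2. Then each $w_j$ with $j\in A$ is within $4\xi_1$ of a kept vector. It follows that $d_j\ge-8\xi_1B$ on $\hat K\cap\{\|x\|\le B\}$, and so $\mathcal D(\hat K\setminus K_A)=O(kn\sqrt\xi)$.

Finally, the function
$$g(s):=\Pr[X'\in K_A\text{ and }d_j(X')\ge-s\text{ for all }j\notin A]$$
is log-concave by Lemma 1a. Replacing $X$ by $X'$ changes the probabilities of $K$ and $K_A$ by $O(\xi)$, so $g(0)\ge\varepsilon/3$. By the definition of $A$, we have $g(0)-g(-\xi\rho)\le k\xi^2\rho$. Concavity now bounds the slope of $\log g$ on $[0,\infty)$ by $O(k\xi/\varepsilon)$. Thus $g(2B)\le g(0)+O(k\sqrt\xi/\varepsilon)$.

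Because $K$ meets the ball of radius $B$, all slacks are at least $-2B$ on that ball. Hence $\Pr[X'\in K_A]\le g(2B)+\xi^{10}$, and $\mathcal D(K_A\setminus K)=O(k\sqrt\xi/\varepsilon)$. For large $C_4$, the total error is at most $\varepsilon$. □
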